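# Linear optimization subject to fuzzy relational constraints of vertex cover type: a complexity dichotomy and exact approximation thresholds for all continuous t-norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghodousian and Mollakazemiha generalized the vertex cover problem by the fuzzy relational equations $\max_j T(a_{ij},x_i,x_j)=b_i$ with $T=\min$. We determine how the complexity of this model depends on the continuous t-norm $T$. For general right-hand sides, feasibility is always NP-hard. For zero right-hand sides, and for the corresponding inequalities, we prove a dichotomy. A linear objective can be optimized to any precision in polynomial time if $T$ is quasi-convex, and for every other $T$ even approximation is NP-hard. The dichotomy extends to every fixed degree. For the quadratic model we also find the best possible approximation ratio for every continuous t-norm, and attain it with two minimum cut computations. The matching lower bounds use the Unique Games Conjecture, while the dichotomy is unconditional. The ratio is evaluated for the standard families of t-norms, and separately for crisp graphs.

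## 1. Introduction

Fuzzy relational equations (FRE) go back to Sanchez [23]. For a continuous t-norm $T$, the solutions of a consistent system $\max_j T(a_{ij},x_j)=b_i$ are described by a greatest solution and finitely many minimal ones [4]. Fang and Li [6] reduced linear optimization over max-min systems to integer programming, and Li and Fang [18] did so for all continuous t-norms. Whichever t-norm is chosen, these classical systems lead to an NP-hard covering problem [18, 19].

Ghodousian and Mollakazemiha [7] introduced, for $T=\min$, the quadratic system

$$\max_{1\le j\le n}T(a_{ij},x_i,x_j)=b_i\quad(i=1,\dots,n),\qquad x\in[0,1]^n. \tag{1}$$

They wrote its solution set as a finite union of cells and optimized a linear function by enumerating these cells. They also showed that minimum vertex cover arises when $A=(a_{ij})$ is an adjacency matrix and $b=0$. They name non-convexity as a main source of difficulty in FRE optimization. Here, however, the t-norm matters. The minimum gives vertex cover, whereas the Łukasiewicz t-norm gives its linear relaxation. This raises two questions. For which t-norms can the problem be solved efficiently? How well can it be solved for the others?

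Feasibility of (1) turns out to be NP-hard for every $T$ (Theorem 1). We therefore study the following problem of *degree* $k$, where $k\ge2$ is fixed:

$$\min\ c\cdot x\quad\text{subject to}\quad T(a_e,x_{i_1},\dots,x_{i_d})\le b_e\ \ (e\in E),\qquad x\in[0,1]^n. \tag{2}$$

Each constraint $e$ has its own list of indices $i_1,\dots,i_d$, not necessarily distinct, with $2\le d\le k$. An instance is *homogeneous* if all $b_e=0$. The homogeneous systems of degree two are exactly the equations (1) with $b=0$ and $A$ symmetric. This is the vertex cover model of [7] on a fuzzy graph. All our lower bounds for (2) hold for homogeneous instances.

There are two main results.

- **Non-convexity is the exact obstruction (Theorem 2).** If $T(x_1,\dots,x_k)$ is quasi-convex, Problem (2) can be solved to any precision in polynomial time. For every other continuous t-norm, approximation within some constant is NP-hard.
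- **One algorithm is optimal for all t-norms (Theorem 3).** In degree two, the covering form of (2) has an approximation threshold $\rho(T)\in[1,2]$, given by a variational formula and attained by two minimum cuts.

We also obtain closed formulas. For example, the Yager t-norm with parameter $p\ge1$ has threshold $k^{1-1/p}$ in degree $k$. The sharp lower bounds assume the Unique Games Conjecture (UGC) [13], a proof of which appears in the recent preprint [21].

The closest earlier results come from approximation algorithms. For $T=\min$, the covering form is power vertex cover, for which Angel et al. [2] gave a 2-approximation. Koufogiannakis and Young [16] obtained the ratio $k$ for arbitrary monotone covering constraints on $k$ variables. Kumar et al. [17] proved under the UGC that a linear relaxation is optimal for monotone constraints over a fixed finite alphabet; see [5] for recent applications. Their rounding is an exhaustive search with an additive error, and their theorem does not identify the constraints whose gap equals one.

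Our algorithm uses the doubling of variables of [10, 20] and the minimum cut formulation of [11, 22]. Completing a partial solution on a bipartite remainder also appears in [12]. Turning a bad rounding example into a hardness result follows [17], although our reduction is a direct product with the graphs of Bansal and Khot [3]. Convexity properties of t-norms are studied in [1]. The new steps are the extraction of a hardness gadget from an arbitrary non-convex level set (Lemma 6) and a rounding that is optimal for every $T$ (Lemma 8).

Section 2 deals with feasibility and Section 3 gives three simplification rules. The dichotomy is proved in Section 4 and the thresholds are found in Section 5. Section 6 treats crisp graphs, and Section 7 contains two examples.

## 2. Feasible solutions set of the problem

Throughout, $T$ is a fixed continuous t-norm and $u\oplus v=1-T(1-u,1-v)$ is its t-conorm. We use the representation theorem [15]. It says that $T$ is an ordinal sum of continuous Archimedean t-norms, each of which has an additive generator and is either strict or nilpotent. The same holds for $\oplus$.

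Input data are rational. Our algorithms access $T$ only by comparing its values at two rational tuples, and each comparison counts as one step. The hardness proofs are ordinary polynomial reductions and need no access to $T$.

**Theorem 1.** **(a)** For every $T$, it is NP-hard to decide whether (1) has a solution.

**(b)** If $T\ne\min$, this remains true for symmetric $A$.

**(c)** If $T=\min$ and $A$ is symmetric, then (1) has a solution if and only if $x=b$ is one.

**Proof.** Given a CNF formula, take a variable $x_l$ for each literal $l$ and a variable $x_C$ for each clause $C$. Unspecified entries of $A$ are zero.

(a) Put $a_{l\bar l}=1$ and $b_l=0$ for each literal. Put $a_{Cl}=1$ for $l\in C$, and $b_C=1$. A satisfying assignment, together with $x_C=1$, solves (1). Conversely, in any solution the literals with $x_l=1$ meet every clause and include no complementary pair.

(b) Take a summand $[\alpha,\beta]$ of $T$ with decreasing generator $g$, and put $g=0$ on $[\beta,1]$. Choose rationals $a,b$ with $\alpha<b<a<\beta$ and $T(a,a)<b$. For $x,y>\alpha$, the number $T(x,y)-b$ has the sign of $g(b)-g(x)-g(y)$. In particular $2g(a)>g(b)$. Put $a_{l\bar l}=1$ and $a_{Cl}=a_{lC}=a$ for $l\in C$, and let every right-hand side be $b$.

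Given a satisfying assignment, give true literals the value $1$ and false literals the value $b$. Give each clause a value $z$ with $T(a,z)=b$. This solves (1). Conversely, in a solution every clause contains a literal with $T(a,x_l)\ge b$. If both $l$ and $\bar l$ had this property, then
$$g(x_l)+g(x_{\bar l})\le2g(b)-2g(a)<g(b).$$
This gives $T(x_l,x_{\bar l})>b$, which violates row $l$.

(c) A solution $x$ satisfies $x\ge b$, so the left side of row $i$ at the point $b$ is at most $b_i$. Choose $j$ with $\min\{a_{ij},x_i,x_j\}=b_i$. Row $j$ gives $b_j\ge b_i$, and hence $\min\{a_{ij},b_i,b_j\}=b_i$. ∎

We turn to Problem (2). A variable with $c_j>0$ may be set to zero, which satisfies every constraint containing it. We may thus assume $c=-w$ with $w\ge0$. Put $v=\mathbf 1-x$ and $W=\sum_jw_j$, so that $c\cdot x=w\cdot v-W$. Problem (2) takes the *covering form*

$$\mathrm{OPT}=\min\{w\cdot v:\ v_{i_1}\oplus\dots\oplus v_{i_d}\ge r_e\ (e\in E),\ v\in[0,1]^n\}, \tag{3}$$

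where $r_e=\min\{t:T(a_e,1-t)\le b_e\}$ is the *requirement* of $e$. The feasible set is compact and contains $\mathbf 1$. Raising a coordinate preserves feasibility.

**Definition 1.** For $r\in[0,1]$ let
$$R_d(r)=\{v\in[0,1]^d:v_1\oplus\dots\oplus v_d\ge r\},\qquad m_d(r)=\min\{t:(t,\dots,t)\in R_d(r)\}.$$
We call $T$ *$k$-convex* if all sets $R_k(r)$ are convex, that is, if $T(x_1,\dots,x_k)$ is quasi-convex. A requirement is *realizable* if it comes from a rational $a_e$ and $b_e=0$.

Setting coordinates to zero shows that $k$-convexity implies $d$-convexity for $d\le k$.

**Lemma 1.** **(a)** If $T$ is nilpotent, there is an increasing homeomorphism $s$ of $[0,1]$ with $s(u\oplus v)=\min\{1,s(u)+s(v)\}$. Hence $R_d(r)=\{v:\sum_is(v_i)\ge s(r)\}$. The realizable requirements are dense in $[0,1]$.

**(b)** If $T$ is not nilpotent, then for every $\eta>0$ there is a realizable $r>0$ with $m_d(r)\ge(1-\eta)r$ for all $d$. In particular, $T$ is not 2-convex.

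**Proof.** Suppose first that $\oplus$ has no nilpotent summand of the form $[q,1]$. Then $u,v<1$ implies $u\oplus v<1$. So $m_d(1)=1$, and $r=1$ is realized by $a_e=1$.

Otherwise let $[q,1]$ be such a summand, with normalized generator $s:[q,1]\to[0,1]$. A rational $a_e\in(0,1-q)$ realizes $s^{-1}(1-s(1-a_e))$, and these numbers are dense in $[q,1]$. The case $q=0$ is (a). If $q>0$, then $q\oplus q=q$ gives $m_d(r)>q$ for all $r>q$, and we take $r$ close to $q$.

Finally, for $\eta<1/2$ the set $R_2(r)$ in (b) contains $(r,0)$ and $(0,r)$ but not their midpoint. ∎

For nilpotent $T$ we always write $s$ for this generator, and $h=s^{-1}$.

**Lemma 2.** Let $H$ be a vertex-weighted $k$-uniform hypergraph whose lightest vertex cover has weight $\tau$. Put the requirement $r$ on every edge. Then $m_k(r)\,\tau\le\mathrm{OPT}\le r\tau$.

**Proof.** Assigning $r$ to a vertex cover and $0$ to the other vertices is feasible. Conversely, if $v$ is feasible, then $\{i:v_i\ge m_k(r)\}$ is a vertex cover. ∎

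**Definition 2.** A class of instances of (3) *has gap* $\lambda>1$ if, for some constant $\alpha>0$, it is NP-hard to distinguish its homogeneous instances with $\mathrm{OPT}\le\alpha W$ from those with $\mathrm{OPT}\ge\lambda\alpha W$. The class has *threshold* $\lambda\ge1$ if both of the following hold.

1. Some algorithm finds a feasible $v$ with $w\cdot v\le(\lambda+\varepsilon)\mathrm{OPT}+2^{-L}W$, in time polynomial in the input length, $1/\varepsilon$ and $L$.
2. The class has every gap in the interval $(1,\lambda)$.

The term $2^{-L}W$ is the numerical precision. A gap $\lambda$ makes every ratio below $\lambda$ NP-hard to achieve, even when this term is allowed.

We use three known results. In them $\tau$ is the minimum size, or weight, of a vertex cover.

- **(H1)** [9] There are constants $0<\gamma_1<\gamma_2$ such that it is NP-hard to distinguish $N$-vertex graphs with $\tau\le\gamma_1N$ from those with $\tau\ge\gamma_2N$.
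- **(H2)** [14] Under the UGC, for all $k\ge2$ and small $\eta>0$, it is NP-hard to distinguish $k$-uniform hypergraphs of total vertex weight $W$ with $\tau\le(1/k+\eta)W$ from those with $\tau\ge(1-\eta)W$.
- **(H3)** [3] Under the UGC, for all small $\eta>0$, it is NP-hard to distinguish $N$-vertex graphs with two disjoint independent sets, each of size at least $(1/2-\eta)N$, from those in which every set of more than $\eta N$ vertices contains an edge.

## 3. Simplification rules

**Definition 3.** Given $\varepsilon\in(0,1)$ and $L$, put $M=\lceil2/\varepsilon\rceil$ and define the grid
$$D=\{j2^{-l}/M:\ j=0,\dots,M,\ \ l=0,\dots,L\}.$$
Let $v^+$ be the vector obtained by rounding each coordinate of $v$ up to $D$.

**Lemma 3 (Rule 1).** For all $v\in[0,1]^n$ we have $w\cdot v^+\le(1+\varepsilon)\,w\cdot v+2^{-L}W$.

**Proof.** A coordinate $t\in(2^{-l-1},2^{-l}]$ with $l\le L$ grows by at most $2^{-l}/M\le\varepsilon t$. A smaller coordinate grows by at most $2^{-L}$. ∎

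**Lemma 4 (Rule 2; cf. [11]).** Consider an instance of degree two whose constraint graph is bipartite, with additional lower bounds on the variables. Its optimum over $D^n$ can be found by one minimum cut computation of polynomial size.

**Proof.** For $t\in D\setminus\{1\}$, let the Boolean variable $\xi_{it}$ mean $v_i\le t$ if $i$ is on the left side, and $v_i>t$ if $i$ is on the right side. Consistency of these variables is a chain of implications for each $i$. Lower bounds fix some of the variables.

For $i$ on the left and $j$ on the right, $v_i\oplus v_j\ge r$ holds exactly when $\xi_{it}\Rightarrow\xi_{jt'}$ for all grid points $t,t'$ with $t\oplus t'<r$. The cost is an affine function of the $\xi_{it}$. Minimizing an affine function subject to implications is the closure problem, which is a minimum cut problem [22]. ∎

The third rule allows real data in reductions.

**Lemma 5 (Rule 3).** Let $T$ be nilpotent and $\theta>0$. Fix finitely many real requirements and weights. They can be replaced by realizable requirements and rational weights so that, in every instance built from them, $\mathrm{OPT}$ and $W$ change by at most $\theta W$.

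**Proof.** Replace each $r$ by a realizable $r'$ with $|s(r')-s(r)|\le\delta$. The map
$$v_i\mapsto h(\min\{1,s(v_i)+\delta\})$$
sends the feasible vectors of either instance to feasible vectors of the other. Since $h$ is uniformly continuous, it moves each coordinate by at most $\theta/2$ when $\delta$ is small. Then replace each weight by a rational number with relative error at most $\theta/2$. ∎

## 4. Optimal solution of the problem: the dichotomy

**Definition 4.** Let $T$ be nilpotent. A *switch* is an instance of (3) with real data, a distinguished variable called the *port*, and numbers $t_1<t_2$ such that:

1. the port takes each of the values $t_1,t_2$ in some optimal solution;
2. it takes no value in $(t_1,t_2)$ in any optimal solution;
3. $s(t_1)+s(t_2)\le1$.

We write $\bar t=h\big((s(t_1)+s(t_2))/2\big)$, so that $t_1<\bar t<t_2$.

The third condition is needed because $\oplus$ is truncated at $1$. It ensures that $y\oplus y'\ge t_1\oplus t_2$ forces $\max\{y,y'\}\ge\bar t$.

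**Lemma 6.** If $T$ is nilpotent and not $k$-convex, there is a switch of degree at most $k$. If $T$ is not 2-convex, there is one with two variables and the single constraint $v_1\oplus v_2\ge r$.

**Proof.** We begin with an observation. Let $f$ be continuous, non-increasing and not convex on $[0,t_0]$. Let $(t_1,t_2)$ be a component of the set where $f$ exceeds its greatest convex minorant. The minorant is affine on $[t_1,t_2]$ and equals $f$ at both ends. Put $\lambda=(f(t_1)-f(t_2))/(t_2-t_1)\ge0$. Then

$$f(t)+\lambda t\ \text{ attains its minimum over }[0,t_0]\text{ at }t_1\text{ and }t_2,\text{ and nowhere between them.} \tag{4}$$

Let $d\le k$ be the least degree for which some $R_d(r)$ is not convex.

*Case $d=2$.* Put $f(t)=h(s(r)-s(t))$ on $[0,r]$ and $f=0$ on $[r,1]$. Then $R_2(r)$ is the part of the unit square on or above the graph of $f$. If $f$ were convex on $[0,r]$, it would be convex on $[0,1]$, and $R_2(r)$ would be convex. So (4) applies with $t_0=r$. Moreover $\lambda>0$, since $f$ is strictly decreasing on $[0,r]$.

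Minimize $\lambda v_1+v_2$ over $R_2(r)$. The optimal solutions are the points $(t,f(t))$ with $t$ a minimizer in (4). Thus $v_1$ satisfies conditions 1 and 2 with the values $t_1,t_2$, and $v_2$ satisfies them with the values $f(t_2),f(t_1)$. Also
$$s(t_1)+s(t_2)+s(f(t_1))+s(f(t_2))=2s(r)\le2,$$
so one of the two variables satisfies condition 3.

*Case $d\ge3$.* Choose $u,v\in R_d(r)$ and $\theta\in(0,1)$ with $z=\theta u+(1-\theta)v\notin R_d(r)$. Lowering $u$ and $v$ keeps $z$ outside $R_d(r)$. We may therefore assume
$$\sum_is(u_i)=\sum_is(v_i)=s(r)\le1.$$
Each of $u,v$ then has at most one coordinate whose $s$-value exceeds $1/2$. As $d\ge3$, we can permute coordinates so that $t_0=\max\{u_d,v_d\}$ satisfies $s(t_0)\le1/2$. Note that $t_0\le r$.

Let a prime denote deletion of the last coordinate. For $t\in[0,t_0]$, the slice
$$K_t=\{y:(y,t)\in R_d(r)\}=R_{d-1}\big(h(s(r)-s(t))\big)$$
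is convex by the choice of $d$. The point $z'$ lies outside the closed convex set $K_{z_d}+\mathbb R_{\ge0}^{d-1}$. By separation there is $w\ge0$ such that the function $f(t)=\min\{w\cdot y:y\in K_t\}$ satisfies
$$f(z_d)>w\cdot z'=\theta\,w\cdot u'+(1-\theta)\,w\cdot v'\ge\theta f(u_d)+(1-\theta)f(v_d).$$
So $f$ is not convex on $[0,t_0]$. It is non-increasing, and the map in the proof of Lemma 5 shows that it is continuous. Take $\lambda,t_1,t_2$ as in (4).

Now minimize $w\cdot y+\lambda t$ subject to $(y,t)\in R_d(r)$ and $y\in K_{t_0}$. The second constraint has $d-1\ge2$ variables, so this is an instance of (3). For fixed $t\in[0,1]$, the least cost is $f(\min\{t,t_0\})+\lambda t$. By (4), the port $t$ satisfies conditions 1 and 2. Condition 3 holds because $t_2\le t_0$. ∎

**Lemma 7.** Take a switch with weights $w$ and optimal value $F$. For every $\delta>0$ there is $\eta>0$ such that each feasible $v$ with port value $t\ge\bar t$ satisfies
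$$w\cdot v+\eta t\ge F+\eta(t_2-\delta).$$

**Proof.** For $t\ge t_2-\delta$, any $\eta$ works. The feasible vectors with $\bar t\le t\le t_2-\delta$ form a compact set containing no optimal solution. On this set $w\cdot v\ge F+\eta$ for some $\eta>0$. ∎

**Theorem 2.** Let $T$ be a continuous t-norm and $k\ge2$.

**(a)** If $T$ is $k$-convex, a feasible solution of (2) whose value is within $2^{-L}\|c\|_1$ of the optimum can be found in time polynomial in the input length and $L$.

**(b)** If $T$ is not $k$-convex, the instances of degree $k$ have a gap $\lambda>1$. In particular, for some constant $\delta_0>0$ it is NP-hard to estimate the optimum of (2) within $\delta_0\|c\|_1$, even for homogeneous instances.

**Proof.** (a) Normalize $W=1$. By Lemma 1, $T$ is nilpotent. The feasible set $K$ of (3) is convex and contains the cube $[q,1]^n$, where $q$ is a fixed rational in $[h(1/2),1)$. Membership in $K$ can be tested.

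For a convex body with a membership test and known inner and outer balls, the weak optimization problem can be solved in polynomial time [8, Section 4.3]. That is, in time polynomial in the input length and $\log(1/\delta)$, we obtain a point $y$ within distance $\delta$ of $K$ such that $w\cdot y\le w\cdot z+\delta$ for every $z$ whose $\delta$-ball lies in $K$.

Such a $z$ is obtained by moving an optimal solution a fraction $2\delta/(1-q)$ of the way to the centre of the cube. Hence $w\cdot y\le\mathrm{OPT}+O(\delta)$. The vector with coordinates $\min\{1,y_i+\delta\}$ dominates a point of $K$, so it is feasible. Its cost is $\mathrm{OPT}+O(\delta)$.

(b) If $T$ is not nilpotent, the claim follows from Lemma 1(b), Lemma 2 and (H1).

Otherwise take the switch of Lemma 6 and put $\Delta=t_2-t_1$. Choose $\delta>0$ with $(\Delta-\delta)\gamma_2>\Delta\gamma_1$, and take $\eta$ from Lemma 7. Given a graph $H$ on $N$ vertices, make one copy of the switch for each vertex $g$. Call its port $y_g$, and increase the weight of $y_g$ by $\eta$. Add the constraints
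$$y_g\oplus y_g\ge t_1\oplus t_1\ \text{ for each vertex }g,\qquad y_g\oplus y_{g'}\ge t_1\oplus t_2\ \text{ for each edge }gg'.$$

Since $2s(t_1)<1$, the first constraint says $y_g\ge t_1$. So every copy costs at least $F+\eta t_1$. By the second constraint, $\{g:y_g\ge\bar t\}$ is a vertex cover. By Lemma 7, the copy at each of its vertices costs at least $F+\eta(t_2-\delta)$.

Conversely, use an optimal solution with port value $t_2$ on a minimum vertex cover, and one with port value $t_1$ elsewhere. This is feasible. Therefore
$$\eta(\Delta-\delta)\,\tau\ \le\ \mathrm{OPT}-N(F+\eta t_1)\ \le\ \eta\Delta\,\tau .$$
The total weight is a constant multiple of $N$, so (H1) gives a gap. Only finitely many requirements and weights occur, and they do not depend on $H$. By Rule 3, a gap remains for homogeneous instances with rational data. ∎

## 5. Approximation threshold of the problem

### 5.1. The quadratic problem

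In degree two we write the constraints as $v_i\oplus v_j\ge r_{ij}$ for all $i,j$, where $r_{ij}=r_{ji}$. Absent constraints have $r_{ij}=0$.

**Definition 5.** For $u,v\in[0,1]^n$ let
$$Z(u,v)=\big\{z\in[0,1]^n:\ z_i\oplus z_j\ge\min\{u_i\oplus v_j,\ v_i\oplus u_j\}\ \text{ for all }i,j\big\},$$
where $i=j$ is included. Define

$$\rho(T)=\sup\ \frac{\min\{w\cdot z:z\in Z(u,v)\}}{w\cdot(u+v)/2}. \tag{5}$$

The supremum is over all $n$, all $u,v\in[0,1]^n$ and all $w\ge0$ for which the denominator is positive.

The set $Z(u,v)$ contains the coordinatewise maximum of $u$ and $v$, so $\rho(T)\le2$. Taking $n=1$ and $u=v=m_2(1)$ gives $\rho(T)\ge1$. Taking $n=1$, $u=r$ and $v=0$ gives

$$\rho(T)\ge2m_2(r)/r\qquad(0<r\le1). \tag{6}$$

By Lemma 1(b), $\rho(T)=2$ whenever $T$ is not nilpotent.

**Algorithm 1.**

1. By Rule 2, minimize $w\cdot(u+v)/2$ over $u,v\in D^n$ subject to $u_i\oplus v_j\ge r_{ij}$ for all $i,j$.
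2. If $T$ is not nilpotent, return $\max\{u,v\}$ and stop.
3. Let $p_i$ be the least point of $D$ with $p_i\oplus p_i\ge u_i\oplus v_i$. Put $B=\{i:p_i\oplus p_i=1\}$.
4. By Rule 2, minimize $w\cdot z$ over $z\in D^n$ subject to $z\ge p$ and to $z_i\oplus z_j\ge r_{ij}$ for $i\in B$, $j\notin B$. Return $z$.

Step 4 omits all constraints inside $B$ and all constraints inside its complement. The next lemma shows that they hold automatically.

**Lemma 8.** Let $T$ be nilpotent. The output $z$ of Algorithm 1 is feasible, and $w\cdot z\le w\cdot y^+$ for every $y\in Z(u,v)$.

**Proof.** If $i,j\in B$ and $p_i\le p_j$, then $z_i\oplus z_j\ge p_i\oplus p_i=1$.

If $i\notin B$, then $1>2s(p_i)\ge\min\{1,s(u_i)+s(v_i)\}$, and so $2s(p_i)\ge s(u_i)+s(v_i)$. For $i,j\notin B$ it follows that
$$2\big(s(z_i)+s(z_j)\big)\ge\big(s(u_i)+s(v_j)\big)+\big(s(u_j)+s(v_i)\big)\ge2s(r_{ij}).$$
The remaining constraints are imposed in Step 4. So $z$ is feasible.

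Let $y\in Z(u,v)$. By Step 1, $y_i\oplus y_j\ge r_{ij}$ for all $i,j$. The diagonal conditions in Definition 5 give $y^+\ge p$. Hence $y^+$ is a candidate in Step 4. ∎

The same sets $Z(u,v)$ govern the lower bound.

**Lemma 9.** Fix $u,v,w$ as in (5) and $\theta>0$. Put $\alpha=w\cdot(u+v)/2$ and $\beta=\min\{w\cdot z:z\in Z(u,v)\}$. For a graph $H$ on $N$ vertices, form the instance with a vector $z^g\in[0,1]^n$ for each vertex $g$, cost $\sum_gw\cdot z^g$, and constraints
$$z^g_i\oplus z^{g'}_j\ge\min\{u_i\oplus v_j,\ v_i\oplus u_j\}\qquad\text{for all edges }gg'\text{ and all }i,j.$$
If $\eta$ is small enough, then $\mathrm{OPT}\le(\alpha+\theta)N$ in the first case of (H3), and $\mathrm{OPT}\ge(\beta-\theta)N$ in the second.

**Proof.** Put $W_0=\sum_iw_i$. In the first case we may assume that the two independent sets have equal size. Assign $u$ to one of them, $v$ to the other and $\mathbf 1$ to the remaining vertices. This is feasible and costs at most $(\alpha+2\eta W_0)N$.

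In the second case take any feasible solution. Partition $[0,1]^n$ into $J^n$ boxes of side $1/J$. Call a box *heavy* if it contains $z^g$ for more than $\eta N$ vertices $g$. Two of these vertices are adjacent. The upper corner of the box dominates both of their vectors, so it belongs to $Z(u,v)$. Every vector in a heavy box therefore costs at least $\beta-W_0/J$.

At most $J^n\eta N$ vertices have their vectors in other boxes. Since $\beta\le W_0$, the total cost is at least $(\beta-W_0/J-J^n\eta W_0)N$. Choose first $J$ large and then $\eta$ small. ∎

**Theorem 3.** Let $T$ be any continuous t-norm.

**(a)** Algorithm 1 achieves the ratio $\rho(T)$, in the sense of condition 1 of Definition 2.

**(b)** Under the UGC, $\rho(T)$ is the threshold of the instances of degree two.

**(c)** $\rho(T)=1$ if and only if $T$ is 2-convex.

**Proof.** (a) Let $v^*$ be optimal. The pair $u=v=(v^*)^+$ is a candidate in Step 1, so Rule 1 gives
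$$w\cdot(u+v)/2\le(1+\varepsilon)\mathrm{OPT}+2^{-L}W.$$
If $T$ is not nilpotent, the output is feasible and costs at most twice this amount. If $T$ is nilpotent, then Lemma 8, Rule 1 and (5) give
$$w\cdot z\le(1+\varepsilon)\,\rho(T)\,w\cdot(u+v)/2+2^{-L}W.$$
In both cases the cost is at most $(\rho(T)+6\varepsilon)\mathrm{OPT}+5\cdot2^{-L}W$. It remains to rescale $\varepsilon$ and shift $L$.

(b) If $T$ is not nilpotent, Lemma 1(b), Lemma 2 and (H2) give every gap below $2$. If $T$ is nilpotent, choose $u,v,w$ whose ratio in (5) is close to $\rho(T)$. Then apply Lemma 9, (H3) and Rule 3.

(c) Put $z=(u+v)/2$. The point $(z_i,z_j)$ is the midpoint of $(u_i,v_j)$ and $(v_i,u_j)$. If $T$ is 2-convex, it follows that $z\in Z(u,v)$, and so $\rho(T)=1$.

Suppose that $T$ is not 2-convex. We may assume that it is nilpotent. Take the two-variable switch of Lemma 6, with the port written first and with optimal solutions $(t_1,y_1)$ and $(t_2,y_2)$. Put $u=(t_1,y_2)$ and $v=(t_2,y_1)$. Every $z\in Z(u,v)$ is feasible for the switch and has $z_1\ge\bar t$.

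Apply Lemma 7 with $\delta<(t_2-t_1)/2$, and increase the weight of the port by $\eta$. The ratio in (5) is then at least
$$\frac{F+\eta(t_2-\delta)}{F+\eta(t_1+t_2)/2}>1.\qquad∎$$

### 5.2. Closed formulas

If $T$ is nilpotent and $s$ is concave, then $T$ is $k$-convex for all $k$, and the threshold is $1$. The next theorem covers the remaining members of the standard families.

**Theorem 4.** Suppose that $T$ is not nilpotent, or that it is nilpotent with $s$ convex. Put
$$\kappa_k=\sup_{0<r\le1}\ k\,m_k(r)/r.$$
Then $\rho(T)=\kappa_2$. Under the UGC, the instances of degree $k$ have threshold $\kappa_k$.

**Proof.** We claim that, for $d\le k$,

$$y\in\operatorname{conv}R_d(r)\ \Longrightarrow\ \min\{\mathbf 1,\kappa_ky\}\in R_d(r). \tag{7}$$

If $T$ is not nilpotent, then $\kappa_k=k$ by Lemma 1(b). Write $y$ as a convex combination of points $y^l\in R_d(r)$ with positive coefficients. All these points vanish wherever $y$ does. The weighted average of $\sum_{i:y_i>0}y^l_i/y_i$ is at most $k$. Hence $y^l\le ky$ for some $l$, which gives (7).

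If $s$ is convex, then it is superadditive, because $s(0)=0$. So $\sum_iy_i\ge r$ holds on $R_d(r)$ and on its convex hull. We may assume that all $\kappa_ky_i<1$. Pad $y$ with zeros to length $k$. Jensen's inequality gives
$$\sum_is(\kappa_ky_i)\ge k\,s(\kappa_kr/k)\ge k\,s(m_k(r))=s(r),$$
which proves (7).

Now replace each constraint set $R_d(r_e)$ by $\operatorname{conv}(R_d(r_e)\cap D^d)$. This gives a linear program of polynomial size. By Rule 1, its optimal solution $y$ costs at most $(1+\varepsilon)\mathrm{OPT}+2^{-L}W$. Return $\min\{\mathbf 1,\lambda y\}$, where $\lambda$ is the least positive multiple of $\varepsilon$ that makes this vector feasible. By (7), $\lambda\le\kappa_k+\varepsilon$.

For the lower bound, choose a realizable $r$ with $k\,m_k(r)/r$ close to $\kappa_k$. This is possible by Lemma 1, since $m_k(r)=h(s(r)/k)$ is continuous in the nilpotent case. Then apply Lemma 2 and (H2).

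Finally, (7) gives $\min\{\mathbf 1,\kappa_2(u+v)/2\}\in Z(u,v)$, so $\rho(T)\le\kappa_2$. The reverse inequality is (6). ∎

**Corollary 1.** Under the UGC, the thresholds in degree $k$ are as follows, with the families parametrized as in [15].

| t-norm | $h(y)$ | threshold |
|---|---|---|
| minimum, product, every other non-nilpotent t-norm | – | $k$ |
| Łukasiewicz | $y$ | $1$ |
| Yager, $1<p<\infty$ | $y^{1/p}$ | $k^{1-1/p}$ |
| Schweizer–Sklar, $0<p<1$ | $1-(1-y)^{1/p}$ | $k\big(1-(1-1/k)^{1/p}\big)$ |
| Sugeno–Weber, $0<p<\infty$ | $\frac{1+p}{p}\big(1-(1+p)^{-y}\big)$ | $k\frac{1+p}{p}\big(1-(1+p)^{-1/k}\big)$ |

The other nilpotent members of these three families have threshold $1$.

**Proof.** The first two rows follow from Theorems 4 and 2. In the last three rows $s$ is convex, and $h'(y/k)/h'(y)$ is non-decreasing. Hence
$$\frac{k\,h(y/k)}{h(y)}=\frac{\int_0^yh'(t/k)\,dt}{\int_0^yh'(t)\,dt}$$
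is non-decreasing, and $\kappa_k=k\,h(1/k)$. For the other nilpotent members, $s$ is concave. ∎

## 6. A special case of the problem: crisp graphs

Let $A$ be the adjacency matrix of a simple graph and let $b=0$, as in [7, Section 5]. The constraints are $v_i\oplus v_j=1$ on the edges. For this class, non-convexity does not imply hardness. Put
$$m=m_2(1),\qquad\mu=\min\{y_1+y_2:\ y_1\oplus y_2=1\},$$
so that $0<\mu\le2m$.

**Theorem 5.** For every continuous t-norm, the ratio $2m/\mu$ can be achieved on vertex-weighted crisp graphs. Under the UGC, it is the threshold of this class.

**Proof.** Choose $l\le u$ with $l\oplus u=1$ and $l+u=\mu$. Then $u\ge m$. For the lower bound, apply Lemma 9 with $n=1$, $w=1$ and the pair $(u,l)$. The resulting instance is the graph $H$ itself, with $\alpha=\mu/2$ and $\beta=m$.

For the algorithm, take a half-integral optimal solution of the usual vertex cover linear program [20]. Let $P,Q,O$ be the sets of vertices with values $1,\frac12,0$. Every edge meeting $O$ has its other end in $P$. Assign $m^+$ to all of $Q$. By Rule 2, solve the instance formed by the edges between $P$ and $O$, with lower bounds $m^+$ on $P$. The combined vector is feasible.

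Let $f\ge0$ be an optimal dual solution. By complementary slackness, $f$ is supported on the edges inside $Q$ and the edges between $P$ and $O$. Also $\sum_jf_{ij}\le w_i$ for every $i$, with equality on $P\cup Q$. Let $v$ be an optimal solution of (3). Then
$$\sum_{i\in Q}w_iv_i=\sum_{ij\text{ inside }Q}f_{ij}(v_i+v_j)\ge\frac\mu2\sum_{i\in Q}w_i .$$
So the value $m$ on $Q$ costs at most $2m/\mu$ times what $v$ costs there.

Define $v'_i=\max\{v_i,u\}$ on $P$ and $v'_j=\min\{v_j,l\}$ on $O$. For an edge with $i\in P$ and $j\in O$, consider the two pairs
$$(v'_i,v'_j)\qquad\text{and}\qquad(\min\{v_i,u\},\ \max\{v_j,l\}).$$
Each dominates $(v_i,v_j)$ or $(u,l)$, so both lie in $R_2(1)$. Their four entries add up to $v_i+v_j+\mu$, and the second pair has sum at least $\mu$. Hence $v'_i+v'_j\le v_i+v_j$. Since $v'\le v$ on $O$,
$$\sum_{i\in P\cup O}w_i(v'_i-v_i)\le\sum_{i\in P,\ j\in O}f_{ij}\,(v'_i+v'_j-v_i-v_j)\le0 .$$
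The vector $(v')^+$ is a candidate in the bipartite problem. By Rule 1, the output costs at most $(1+\varepsilon)(2m/\mu)\mathrm{OPT}+2^{-L}W$. ∎

## 7. Numerical examples

**Example 1.** Let $T$ be the nilpotent t-norm whose function $h$ is piecewise linear with vertices $(0,0)$, $(\frac12,\frac13)$, $(\frac34,\frac56)$ and $(1,1)$. The lower boundary of $R_2(1)$ is the polygonal line through
$$(0,1),\quad(\tfrac16,\tfrac56),\quad(\tfrac13,\tfrac13),\quad(\tfrac56,\tfrac16),\quad(1,0).$$
The midpoint of the first and third points is infeasible, so $R_2(1)$ is not convex. Nevertheless $m=\frac13$ and $\mu=\frac23$, so crisp graphs have threshold $1$.

Now take
$$A=\begin{bmatrix}2/3&1\\1&1\end{bmatrix},\qquad b=0,\qquad c=(-3,-1).$$
Then $r_{11}=\frac13$, $r_{12}=r_{22}=1$ and $w=(3,1)$. Run Algorithm 1 with $M$ divisible by $6$.

In Step 1, the pair $u=(0,\frac13)$, $v=(\frac13,1)$ has value $\frac76$. It is optimal, as one sees by adding the valid inequalities $2u_1+v_2\ge1$, $2v_1+u_2\ge1$ and $u_1+v_1\ge\frac13$. Step 3 gives $p=(\frac16,\frac13)$ and $B=\{2\}$. Step 4 finds a solution of cost $\frac43$, such as $z=(\frac13,\frac13)$. This is also the minimum over $Z(u,v)$.

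Hence $\rho(T)\ge\frac87$. Fuzzy edge memberships thus turn an easy problem into a hard one. Since $h(y)\ge2y/3$, with equality on $[0,\frac12]$, every ratio in (5) with $n=1$ is at most $1$. So the supremum in (5) cannot be restricted to $n=1$.

**Example 2.** The conditions of Theorem 2 differ for different $k$. Fix $\theta>0$. Let $h$ be the homeomorphism of $[0,1]$ for which $\log h'$ is continuous, with slope $1$ on $[0,\frac12]$ and slope $-\theta$ on $[\frac12,1]$.

The set $R_k(r)$ is the part of the cube on or above the graph of
$$f(v_1,\dots,v_{k-1})=h\Big(\max\Big\{0,\ s(r)-\sum_{i<k}s(v_i)\Big\}\Big).$$
This function is continuous and non-negative, so it is convex exactly when it is locally convex wherever it is positive. In that region put $y_i=s(v_i)$ for $i<k$ and $y_k=s(f)$. Along any line, $f$ has a Lipschitz derivative there, and almost everywhere
$$\ddot f=h'(y_k)\sum_{i=1}^k\frac{h''(y_i)}{h'(y_i)}\,\dot y_i^{\,2},\qquad\sum_{i=1}^k\dot y_i=0 .$$

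At most one $y_i$ exceeds $\frac12$. By the Cauchy–Schwarz inequality, $\ddot f\ge0$ if $\theta\le1/(k-1)$. If $\theta>1/(k-1)$, take $r=1$ and $y_k=\frac34$, with equal values and equal non-zero velocities in the other coordinates. Then $\ddot f<0$.

So $T$ is $k$-convex exactly when $\theta\le1/(k-1)$. For $\theta=1/(k-1)$, Problem (2) can be solved to any precision in polynomial time in degree $k$, and it is NP-hard in degree $k+1$.

## 8. Conclusion

For every continuous t-norm and every fixed degree, quasi-convexity separates the tractable cases of Problem (2) from the NP-hard ones. For the quadratic model, two minimum cuts achieve the ratio $\rho(T)$, and under the UGC every smaller ratio is NP-hard. On crisp graphs the threshold is $2m/\mu$, which can equal $1$ even for non-convex constraints. In degree $k\ge3$ we have found the threshold when $T$ is $k$-convex, is not nilpotent, or has a convex generator. For the remaining t-norms Theorem 2 gives a gap greater than $1$, but we have not determined the exact threshold.
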